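# A SHARP STEP-SIZE THRESHOLD FOR PROJECTED GRADIENT EVALUATIONS IN VARIATIONAL INEQUALITIES WITH A MINTY POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that access a variational inequality only through the mappings $P_C(I-\lambda A)$, $\lambda\ge a$, as the printed double-hierarchical algorithm of Liu, Tan and Cho does at its lower level. Suppose that $A$ is $L$-Lipschitz continuous, a Minty point exists, and the data are bounded and normalized. The infimum of the residuals attainable with a dimension-free number of evaluations is zero exactly when $aL\le1$. For $1<aL\le2$ it equals $(aL-1)^{3/2}$ up to absolute constants, and below this order even randomized methods need exponentially many evaluations in the dimension. For normalized pseudo-monotone problems the infimum is zero for every $a$. These upper bounds use compactness and give no explicit evaluation count. For $aL<1$ we also give an iteration with a polynomial residual rate.

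*2020 Mathematics Subject Classification.* 47H05, 47J20, 90C60.

*Key words and phrases.* Variational inequality, Minty point, pseudomonotonicity, projection method, lower bound.

## 1. Introduction-preliminaries

**Problem 1.1.** Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and an $L$-Lipschitz continuous operator $A:H\to H$, find a point of
$$VI(C,A):=\{x\in C:\langle Ax,z-x\rangle\ge0,\ \forall z\in C\}.$$

The metric projection $P_Cx$ is the unique point of $C$ with $\langle x-P_Cx,z-P_Cx\rangle\le0$ for all $z\in C$. Hence, for each $\lambda>0$, the solutions are the fixed points of the projected gradient mapping
$$T_\lambda:=P_C(I-\lambda A).$$
The operator $A$ is *pseudo-monotone* on $C$ if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$. A point $x^*\in C$ is a *Minty point* if
$$\langle Ax,x-x^*\rangle\ge0,\quad\forall x\in C.$$
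Every solution of a pseudo-monotone problem is a Minty point. This is the property used in the basic estimate for the extragradient method [13, 20], and it is often assumed in place of pseudo-monotonicity [19]. With short steps, one Minty point suffices for that method to reach a residual $O(N^{-1/2})$ in $N$ iterations, whatever the dimension [6].

Liu, Tan and Cho [15] consider the double-hierarchical problem $VI(VI(C,A),A_2)$. There $A$ is pseudo-monotone and sequentially weakly continuous, while $A_2$ is strongly monotone and Lipschitz continuous. Their algorithm, as printed, is
$$w_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=(I-\chi\mu_kA_2)\,T_{\lambda_k}T_{\lambda_k}w_k,\tag{1.1}$$
with $\lambda_k\ge a>0$ and $\sup_k\lambda_k<1/L$. Unlike the extragradient method, (1.1) never uses $A$ or $P_C$ except inside $T_\lambda$.

**Remark 1.2.** The extragradient step was presumably intended, since [15, Theorem 2.3] fails for (1.1). Take $C=\mathbb R\times\{0\}$, $A(s,t)=(-t,s)$, $\lambda_k=1/2$, $u=(-1,2)$ and $A_2x=x-u$. Then $VI(C,A)=C$, and the double-hierarchical solution is $(-1,0)$. However, $T_{1/2}$ vanishes on the line $\mathbb Ru$. A scheme that starts at $0$ and forms linear combinations of values of $T_{1/2}$ and $A_2$ therefore stays on this line. For this reason, our positive results concern only the lower level.

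The printed scheme still raises a natural question. Can the lower level be solved through $T_\lambda$ alone, and how far can pseudo-monotonicity and the bound $1/L$ then be relaxed?

**Problem 1.3.** Fix $a,L>0$ and put $\ell=aL$.

(i) A *method* adaptively chooses points $x\in H$ and steps $\lambda\ge a$, receives the values $T_\lambda x$, and finally returns a point. It may perform arbitrary computations, but it has no other access to $A$ or $C$.

(ii) The *residual* of $x$ is $\|x-T_ax\|$.

(iii) An instance of Problem 1.1 is *normalized* if it has a Minty point, $0\in C$, $\operatorname{diam}C\le1$, and $\|aAx\|\le1$ on $C$.

Call $\varepsilon>0$ attainable if there is an $N$ such that, in every Hilbert space, some deterministic method with at most $N$ evaluations achieves residual at most $\varepsilon$ on all normalized instances. Determine the infimum $\varepsilon_*(\ell)$ of the attainable numbers.

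Every instance with bounded $C$ and a Minty point becomes normalized after a translation and a change of scale.

For unconstrained monotone equations, forward steps can be stabilized by averaging [17], or by regularization with vanishing steps [4]. The closest earlier results, however, concern a general $\gamma$-Lipschitz self-mapping of a convex set of diameter one, with $\gamma>1$. Its minimal displacement is $O(\gamma-1)$ [9], and Diakonikolas [7] reaches this order with a dimension-free number of evaluations. Going below it is exponentially expensive in the maximum norm [12]; see [18] for a Euclidean construction. In infinite dimensions the minimal displacement can be positive [2, 14]. Since $T_a$ is $(1+\ell)$-Lipschitz, this theory gives only $\varepsilon_*(\ell)=O(\ell)$, and its hard examples do not come with a Minty point. To our knowledge, Problem 1.3 has not been answered in the literature.

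We shall use two known lemmas.

**Lemma 1.4** (see [5, 8]). *Let $K\subset H$ be nonempty, closed and convex, and let $B:K\to H$ be Lipschitz continuous.*

(i) *Every Minty point of $B$ on $K$ belongs to $VI(K,B)$.*

(ii) *If $B$ is strongly monotone, then $VI(K,B)\neq\emptyset$.*

(iii) *$B$ has a Minty point if $K$ is bounded and*
$$\min_i\langle Bz_i,z-z_i\rangle\le0\quad\text{whenever }z_1,\dots,z_p\in K,\ z\in\operatorname{conv}\{z_1,\dots,z_p\}.\tag{1.2}$$

Part (i) is Minty's lemma, (ii) follows from the contraction principle, and (iii) is Fan's KKM lemma in the weak topology.

**Lemma 1.5** ([1]). *If $u$ is uniformly distributed on the unit sphere of $\mathbb R^p$ and $y\in\mathbb R^p$ is fixed, then $|\langle y,u\rangle|>\|y\|/100$ has probability at most $2e^{-p/20000}$.*

Our main result, contained in Theorems 2.2 and 3.3, is
$$\varepsilon_*(\ell)=0\ \ (\ell\le1),\qquad 10^{-8}\min\{\ell-1,1\}^{3/2}\le\varepsilon_*(\ell)\le90(\ell-1)^{3/2}\ \ (\ell>1).\tag{1.3}$$
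The lower bound holds for randomized methods with exponentially many evaluations in the dimension. Its instances have a unique solution, so it also applies to the double-hierarchical problem with a Minty lower level. They cannot be replaced by pseudo-monotone instances, for which every positive accuracy is attainable for every $\ell$. Thus, for normalized lower-level problems, one may weaken pseudo-monotonicity to the Minty condition, or take $a>1/L$, but not both.

## 2. Algorithms and convergence

Throughout this section:

- $F=aA$ is $\ell$-Lipschitz continuous, $T=T_a=P_C(I-F)$, and $R=I-T$;
- $x^*$ is a Minty point, $\Phi x=x-x^*+Fx$, and $m(x)=\langle Fx,x-x^*\rangle$.

The projection inequality reads $\langle Rx-Fx,z-Tx\rangle\le0$ for $z\in C$. For $x\in C$, the choices $z=x^*$ and $z=x$ give the classical estimates (compare [10])
$$\langle\Phi x,Rx\rangle\ge\|Rx\|^2+m(x),\qquad m(x)\ge0,\tag{2.1}$$
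$$\langle Fx,Rx\rangle\ge\|Rx\|^2.\tag{2.2}$$

The first algorithm is exhaustive. Its purpose is to determine which accuracies are attainable.

> **Algorithm 1**
>
> **Require:** a depth $J$.
>
> Set $X_0:=\{0\}$.
>
> **for** $j=0,\dots,J-1$ **do** $X_{j+1}:=\{(p+q)/2:\ p,q\in X_j\cup T(X_j)\}$.
>
> **return** a point of $X_J$ with the least residual.

The sets $X_j$ increase and $|X_{j+1}|\le4|X_j|^2$, so the number of evaluations is bounded in terms of $J$ alone. The exponent $3/2$ comes from the following property of invariant sets.

**Proposition 2.1.** *Let $K$ be a nonempty closed convex subset of a Hilbert space, with $\operatorname{diam}(K\cup\{x^*\})\le1$. Let $F$ be $\ell$-Lipschitz on $K$, and let $T:K\to K$ be any mapping for which (2.1) holds on $K$. Then*
$$\inf_{x\in K}\|Rx\|\le90(\ell-1)_+^{3/2}.$$

*Proof.* Translate so that $x^*=0$. It suffices to prove the bound $90\delta^{3/2}$ for every $\delta>0$ with $\ell\le1+\delta$. Since $\|Rx\|\le1$, we may assume $\delta\le1/20$.

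Call $x\in K$ *$\eta$-stationary*, where $\eta\ge0$, if $\langle\Phi x,x-z\rangle\le\eta\|x-z\|$ for all $z\in K$. Taking $z=Tx$ and using (2.1), we see that such a point has $\|Rx\|\le\eta$.

We first estimate the distance $d=\|x-y\|$ between two $\eta$-stationary points. Put
$$c=\tfrac12(x+y),\quad \bar F=\tfrac12(Fx+Fy),\quad \bar\Phi=c+\bar F,\quad e=Fc-\bar F=\Phi c-\bar\Phi.$$
Stationarity gives $\langle\Phi x-\Phi y,x-y\rangle\le2\eta d$. Since $F=\Phi-I$, it follows that $\|Fx-Fy\|^2\ge d^2-4\eta d$. By the parallelogram law,
$$\|e\|^2=\tfrac12\|Fc-Fx\|^2+\tfrac12\|Fc-Fy\|^2-\tfrac14\|Fx-Fy\|^2\le\delta d^2+\eta d.\tag{2.3}$$
Let $z=Tc$ and $r=c-z$. Expanding about the midpoint gives
$$\begin{aligned}
\langle\bar\Phi,r\rangle&=\tfrac12\langle\Phi x,x-z\rangle+\tfrac12\langle\Phi y,y-z\rangle-\tfrac14\langle\Phi x-\Phi y,x-y\rangle,\\
\langle\bar F,c\rangle&=\tfrac12m(x)+\tfrac12m(y)-\tfrac14\langle\Phi x-\Phi y,x-y\rangle+\tfrac14d^2.
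\end{aligned}$$
Apply (2.1) at $c$, and use $m\ge0$ and $\|z\|\le1$:
$$\|r\|^2\le\langle\bar\Phi,r\rangle-\langle\bar F,c\rangle-\langle e,z\rangle\le\eta\Big(\|r\|+\frac d2\Big)-\frac{d^2}4+\|e\|.$$
As $\eta\|r\|-\|r\|^2\le\eta^2/4$, (2.3) yields
$$d^2\le\eta^2+2\eta d+4\sqrt{\delta d^2+\eta d}.\tag{2.4}$$

Now let $x$ be $\eta$-stationary. The operator $y\mapsto\Phi y+2\delta(y-x)$ is $\delta$-strongly monotone, so its variational inequality on $K$ has a solution $y$. With $d=\|x-y\|$, the point $y$ is $2\delta d$-stationary.

**Case 1:** $4\delta d\le\eta$. Then $y$ is $\eta/2$-stationary.

**Case 2:** $4\delta d>\eta$. Then both points are $4\delta d$-stationary, and (2.4) gives
$$d^2\le(16\delta^2+8\delta)d^2+4\sqrt{5\delta}\,d\le0.44\,d^2+4\sqrt{5\delta}\,d.$$
Hence $d\le16\sqrt\delta$ and $\|Ry\|\le2\delta d\le32\delta^{3/2}$.

Start from any $x\in K$ with $\eta=\|\Phi x\|$, and repeat this step while Case 1 holds. Either Case 2 eventually occurs, or the residuals tend to zero. □

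**Theorem 2.2.** *Let $\ell,\varepsilon>0$. In each of the following situations there is a depth $J=J(\ell,\varepsilon)$ for which Algorithm 1 achieves residual at most $\varepsilon$, in every Hilbert space:*

(i) *on all normalized instances, provided $\varepsilon>90(\ell-1)_+^{3/2}$;*

(ii) *on all normalized instances that are pseudo-monotone on $C$.*

*Proof.* Suppose not. Then for each $j$ there is an instance $(H_j,C_j,F_j)$ of the relevant class whose residual exceeds $\varepsilon$ throughout its set $X_j$.

Fix a free ultrafilter on $\mathbb N$, and let $\tilde H$ be the ultraproduct of the $H_j$ [11]. This is the Hilbert space of bounded sequences modulo null sequences, with inner product $\lim\langle x_j,y_j\rangle$ along the ultrafilter. Let $\tilde C$ consist of the classes of sequences with $x_j\in C_j$. It is convex and has diameter at most one.

The mappings $F_j$ and $T_j$ are uniformly bounded and uniformly Lipschitz on $C_j$. They therefore induce Lipschitz mappings $\tilde F$ and $\tilde T$ on $\tilde C$, and on its closure by continuity. The mapping $\tilde F$ is $\ell$-Lipschitz. Taking $x^*$ to be the class of the Minty points, we retain (2.1) and (2.2) in the limit.

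Let $\tilde X_i$ be the sets generated from $0$ by $\tilde T$ as in Algorithm 1, and let $K$ be the closure of their union. Then $K$ is bounded and $\tilde T$-invariant. It is closed and midpoint convex, hence convex. Each point of $\tilde X_i$ is represented by a sequence whose $j$th term lies in the set $X_i$ of the $j$th instance. That term has residual greater than $\varepsilon$ for $j\ge i$. Consequently,
$$\|x-\tilde Tx\|\ge\varepsilon,\quad\forall x\in K.\tag{2.5}$$
In situation (i), this contradicts Proposition 2.1.

In situation (ii), each $F_j$ satisfies (1.2). Indeed, if $z$ is a convex combination of the $z_i$, then $\langle F_jz,z_i-z\rangle\ge0$ for some $i$, and so $\langle F_jz_i,z_i-z\rangle\ge0$. For fixed convex weights, (1.2) passes to the limit. Lemma 1.4 then gives a point $x\in VI(K,\tilde F)$. Since $\tilde Tx\in K$, we have $\langle\tilde Fx,x-\tilde Tx\rangle\le0$. By (2.2), $x=\tilde Tx$, contrary to (2.5). □

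In the step range of [15], exhaustive search can be avoided. For $0<\beta<1$ define $p_j$ by
$$(1-\zeta)^\beta=1-\sum_{j\ge1}p_j\zeta^j,\qquad|\zeta|\le1.$$
These fractional difference weights are positive and sum to one. We use them in a mean value iteration of Mann's type [16].

> **Algorithm 2**
>
> **Require:** $u\in H$, $\beta\in(0,1)$ and $N\ge1$.
>
> Set $x_k:=Tu$ for all $k\le0$.
>
> **for** $k=1,\dots,N$ **do** $w_k:=\sum_{j\ge1}p_jx_{k-j}$ and $x_k:=\frac34w_k+\frac14Tw_k$.
>
> **return** a point $w_k$ with the least residual.

The analysis follows the multiplier idea of Zames and Falb [21]. For a finitely supported sequence $z:\mathbb Z\to H$, put $(\Lambda z)_k=z_k-\sum_jp_jz_{k-j}$ and
$$\mathcal E(z):=\sum_k\langle(\Lambda z)_k,z_k\rangle=\frac12\sum_{j\ge1}p_j\sum_k\|z_{k+j}-z_k\|^2.\tag{2.6}$$

**Proposition 2.3.** *If $z,f$ are finitely supported and $\|f_i-f_k\|\le\ell\|z_i-z_k\|$ for all $i,k$, then*
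$$\Big|\sum_k\langle(\Lambda z)_k,f_k\rangle\Big|\le\frac{\ell}{\cos(\pi\beta/2)}\,\mathcal E(z).$$

*Proof.* The Fourier symbol $(1-e^{i\omega})^\beta$ of $\Lambda$ has argument at most $\pi\beta/2$ in absolute value. Its modulus is thus at most its real part divided by $\cos(\pi\beta/2)$. Parseval's identity and the Cauchy–Schwarz inequality bound the left side by $\sqrt{\mathcal E(z)\mathcal E(f)}/\cos(\pi\beta/2)$. Finally, $\mathcal E(f)\le\ell^2\mathcal E(z)$ by (2.6). □

**Theorem 2.4.** *Suppose that Problem 1.1 has a Minty point $x^*$ and that $\ell<1$; no boundedness is assumed. Choose $\beta\in(0,1)$ with $\kappa:=1-\ell/\cos(\pi\beta/2)>0$. Then Algorithm 2 satisfies*
$$\min_{1\le k\le N}\|Rw_k\|\le12\,\kappa^{-1/2}N^{-\beta/2}\|u-x^*\|.$$

*Proof.* All $x_k$ and $w_k$ lie in $C$. Put $D=\|u-x^*\|$ and $d=x_0-x^*$. Since $Tx^*=x^*$, we have $\|d\|\le2D$. The projection inequality at $u$ gives $\langle Fu,d\rangle\le D\|d\|-\|d\|^2$, and hence
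$$\langle Fx^*,d\rangle\le2D\|d\|-\|d\|^2\le D^2.\tag{2.7}$$

Set $z_k=x_k-x_0$ and $f_k=Fx_k-Fx_0$ for $1\le k\le N$, and set both to zero otherwise. Then $f_k=F(x_0+z_k)-Fx_0$ for every $k$, so Proposition 2.3 applies. For $1\le k\le N$ we have $(\Lambda z)_k=x_k-w_k=-Rw_k/4$. As $\Phi$ is $2$-Lipschitz, (2.1) at $w_k$ gives $\langle\Phi x_k,Rw_k\rangle\ge\frac12\|Rw_k\|^2$. Since $\Phi x_k=z_k+f_k+\Phi x_0$, we obtain
$$\frac18\sum_{k=1}^N\|Rw_k\|^2\le-\sum_{k=1}^N\langle(\Lambda z)_k,\Phi x_k\rangle\le-\kappa\,\mathcal E(z)-\sum_{k=1}^Nq_k\langle z_k,\Phi x_0\rangle,\tag{2.8}$$
where $q_k=\sum_{j>N-k}p_j$.

The terms of (2.6) with $1\le k\le N<k+j$ show that $\mathcal E(z)\ge\frac12\sum_{k=1}^Nq_k\|z_k\|^2$. Moreover, $\|\Phi x_0-Fx^*\|\le4D$, while $x^*\in VI(C,A)$ and (2.7) give $\langle z_k,Fx^*\rangle\ge-D^2$. The right side of (2.8) is therefore at most
$$\sum_{k=1}^Nq_k\Big(4D\|z_k\|+D^2-\frac\kappa2\|z_k\|^2\Big)\le\frac{9D^2}\kappa\sum_{k=1}^Nq_k.$$
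Using $\min\{t,1\}\le2(1-e^{-t})$ for $t\ge0$, we find
$$\sum_{k=1}^Nq_k=\sum_jp_j\min\{j,N\}\le2N(1-e^{-1/N})^\beta\le2N^{1-\beta}.$$
Thus $\sum_{k=1}^N\|Rw_k\|^2\le144D^2N^{1-\beta}/\kappa$, which proves the claim. □

## 3. Example and lower bound

The feasible set will be a cone whose apex is the only solution. Long projected steps will stay in its base, where we place a difficult fixed point problem. We write $\Pi$ for the projection onto the closed unit ball.

We first need a mapping whose approximate fixed points lie at the end of a long path. The idea goes back to [12, 14]; see also [18]. We prove the version that we use.

**Proposition 3.1.** *Let $2\le M\le\infty$, and let $u_i$, $0\le i<M+1$, be unit vectors in a Hilbert space $V$ with*
$$|\langle u_i,u_j\rangle|\le1/100\quad(i\ne j).\tag{3.1}$$
*One can associate with them a $500$-Lipschitz mapping $g_M$ of $V$ into its unit ball with the following property. If $0\le k\le M-2$ is an integer and $\langle z,u_j\rangle\le1/4$ for all $j>k$, then*
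$$\|z-g_M(z)\|\ge1/40\quad\text{and}\quad g_M(z)=g_{k+2}(z),$$
*where $g_{k+2}$ is associated with $u_0,\dots,u_{k+2}$.*

*Proof.* Let $\Gamma:\mathbb R\to V$ be the piecewise affine path with $\Gamma(i)=u_i$, extended constantly beyond the ends of $[0,M]$. It is $2$-Lipschitz. Put $d(z)=40\operatorname{dist}(z,\Gamma(\mathbb R))$. The set $\{d<4\}$ is the union of the open convex sets
$$U_i=\{z:\operatorname{dist}(z,[u_i,u_{i+1}])<1/10\}.$$
For $z\in U_i$, (3.1) gives
$$\max\{\langle z,u_i\rangle,\langle z,u_{i+1}\rangle\}>3/8,\qquad\langle z,u_j\rangle<1/4\quad(j\ne i,i+1).\tag{3.2}$$
Let $c_j(z)=(\langle z,u_j\rangle-1/4)_+$, and define $\theta=\sum_jjc_j/\sum_jc_j$ on $\{d<4\}$. On $U_i$ we have $\theta=i+c_{i+1}/(c_i+c_{i+1})$, with denominator greater than $1/8$. Hence $\theta$ is $8$-Lipschitz there, with values in $[i,i+1]$.

Let $\psi_1$ equal $2$ on $[0,1]$ and $-2$ on $[2,\infty)$. Let $\psi_2$ equal $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Interpolate both affinely, and define
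$$g_M=u_0+\psi_2(d)\big(\Gamma(\theta+\psi_1(d))-u_0\big)\ \text{ on }\{d<4\},\qquad g_M=u_0\ \text{ elsewhere}.$$
On each $U_i$ its Lipschitz constant is at most $80+2(8+160)<500$, and on $\{d>3\}$ it is constant. These open sets cover $V$, so $g_M$ is $500$-Lipschitz.

Let $z$ satisfy the hypothesis. By (3.2), $z\notin U_i$ for $i>k$, and $c_j(z)=0$ for $j>k$. Truncating the path at $u_{k+2}$ therefore leaves $\min\{d(z),4\}$ unchanged. If $d(z)<4$, it also leaves $\theta(z)$ unchanged, and $\theta(z)\le k$. Hence $g_M(z)=g_{k+2}(z)$.

If $d(z)\ge1$ and $g_M(z)$ lies on the path, then $\|z-g_M(z)\|\ge1/40$. This covers $1\le d(z)\le2$, $d(z)\ge3$, and $2<d(z)<3$ with $z\in U_0$. Two cases remain.

**Case 1:** $d(z)<1$ and $z\in U_i$. Then $g_M(z)$ is a convex combination of vectors $u_j$ with $j\ge i+2$.

**Case 2:** $2<d(z)<3$ and $z\in U_i$ with $i\ge1$. Then $g_M(z)$ is a convex combination of vectors $u_j$ with $j\le i-1$.

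In both cases, (3.1) and (3.2) give $\|z-g_M(z)\|\ge3/8-1/100$. □

We now construct the example. Fix $\ell>1$ and put
$$\delta=\frac{\min\{\ell-1,1\}}{30},\qquad\rho=\sqrt\delta,\qquad\gamma=\frac\delta{500},\qquad\varepsilon_0=\frac{\rho\gamma}{40}.$$
Take orthogonal decompositions $H=E\oplus W$ and $E=\mathbb Re\oplus V$, where $\|e\|=1$, and a unit vector $w\in W$. Write each $x\in H$ as
$$x=\xi+tw+\omega,\qquad\xi=se+v,\qquad v\in V,\quad\omega\in W,\quad\omega\perp w.$$
With $g=g_M$ from Proposition 3.1, define
$$z=\Pi(v/\rho),\qquad G=\rho\big((1-\gamma)z+\gamma g(z)\big),\qquad h=\sqrt{1-\|G\|^2},\qquad\eta=he+G.$$
Thus $\eta$ is a unit vector depending only on $v$. Since $\|G\|\le\rho$ and $\rho z$ is the projection of $v$ onto the ball of radius $\rho$,
$$\|v-G\|\ge\|\rho z-G\|=\rho\gamma\|z-g(z)\|.\tag{3.3}$$
Finally, set
$$\alpha=\langle\eta,\xi\rangle,\qquad\bar\alpha=\min\{\alpha_+,1\},\qquad b=\rho(\varepsilon_0-\|v-G\|)_+,\qquad\phi=\bar\alpha+b+t-\|\omega\|,$$
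$$Fx=-\eta-\tfrac12\phi\,w,\qquad C=\{\xi+tw:\ \xi\in E,\ t\ge0,\ \|\xi\|+t/2\le1\}.\tag{3.4}$$
The set $C$ is the convex hull of the unit ball of $E$ and the point $x^*=2w$. Call $x$ *blind* if $\|v-G\|\ge\varepsilon_0$ and $3|t|\le\|\omega\|$.

**Proposition 3.2.** *The data (3.4) have the following properties.*

(i) *$F$ is $\ell$-Lipschitz on $H$, $\operatorname{diam}C\le3$, and $\|Fx\|\le3$ on $C$.*

(ii) *If $x$ is blind, then $P_C(x-\sigma Fx)=\Pi(\xi+\sigma\eta)$ for every $\sigma\ge1$.*

(iii) *If $x$ is blind, then $\|x-P_C(x-Fx)\|\ge\varepsilon_0/3$ and $\|x-x^*\|\ge3/2$.*

(iv) *$x^*$ is a Minty point, and $VI(C,F)=\{x^*\}$.*

*Proof.* (i) Along any line in $H$, all the quantities above are locally Lipschitz. We estimate their derivatives almost everywhere. The local Lipschitz constant of $\Pi$ at $v/\rho$ is at most $\min\{1,\rho/\|v\|\}$, so
$$\|\dot G\|\le(1+\delta)\|\dot v\|,\qquad\|v\|\|\dot G\|\le(1+\delta)\rho\|\dot v\|.$$
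Also $\dot h=-\langle G,\dot G\rangle/h$ and $h^2\ge1-\delta$. Since $(1+\delta)^2/(1-\delta)\le1+4\delta$,
$$\|\dot\eta\|^2\le\|\dot G\|^2/h^2\le(1+4\delta)\|\dot v\|^2.$$
We have $\alpha=sh+\langle G,v\rangle$. Where $0\le\alpha\le1$, this gives $|s|h\le1+\rho\|v\|$, and therefore
$$|s\dot h|\le\rho(1+\rho\|v\|)\|\dot G\|/h^2\le(1+4\delta)\rho\|\dot v\|.$$
At such points,
$$|\dot\alpha|\le|\dot s|+|s\dot h|+\|v\|\|\dot G\|+\rho\|\dot v\|\le|\dot s|+4\rho\|\dot v\|.$$
Elsewhere $\bar\alpha$ is locally constant. As $|\dot b|\le3\rho\|\dot v\|$, we obtain $|\dot\phi|\le|\dot s|+7\rho\|\dot v\|+|\dot t|+\|\dot\omega\|$. By the Cauchy–Schwarz inequality,
$$\|\dot F\|^2=\|\dot\eta\|^2+\tfrac14\dot\phi^2\le\dot s^2+(1+53\delta)\|\dot v\|^2+\dot t^2+\|\dot\omega\|^2\le\ell^2\|\dot x\|^2.$$
The remaining bounds hold because $\operatorname{diam}C=\sqrt5$ and $0\le\phi\le4$ on $C$.

(ii) Put $p=\xi+\sigma\eta$ and $y=\Pi p$. Then
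$$x-\sigma Fx-y=(p-y)+(t+\sigma\phi/2)w+\omega.$$
This vector has nonpositive inner product with $y'-y$ for every $y'$ in the unit ball of $E$. It remains to test the apex $2w$, that is, to show
$$2t+\sigma\phi\le(\|p\|-1)_+.\tag{3.5}$$
Since $x$ is blind, $b=0$ and $2t+\sigma\phi\le\sigma(2|t|+\phi)\le\sigma\bar\alpha$. This proves (3.5) if $\alpha\le0$. If $\alpha>0$, it follows from
$$\|p\|-1\ge\langle p,\eta\rangle-1=\alpha+\sigma-1\ge\sigma\bar\alpha.$$

(iii) Take $\sigma=1$ above, and put $r=\|\xi-y\|\le\|x-y\|$. We may assume $r<1$. With $\nu=(\|p\|-1)_+$, we have $\nu y=p-y=\eta+(\xi-y)\ne0$. Hence $\|y\|=1$, $|\nu-1|\le r$, and $\|y-\eta\|\le2r$. It follows that
$$\varepsilon_0\le\|v-G\|\le\|\xi-\eta\|\le3r.$$
For the second bound, every blind point satisfies $\|x-x^*\|^2\ge(2-t)^2+9t^2\ge18/5$.

(iv) On $C$ we have $\omega=0$ and $\alpha\le\bar\alpha\le1-t/2$. Thus
$$\langle Fx,x-x^*\rangle=-\alpha+(\bar\alpha+b+t)(1-t/2)\ge(b+t/2)(1-t/2)\ge0.$$
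So $x^*$ is a Minty point, and it is a solution by Lemma 1.4. For any solution $x$, the left side is nonpositive. Hence either $t=2$, which means $x=x^*$, or $b=t=0$. In the latter case $x$ is blind, and by (iii) it is not a solution. □

Randomized methods are understood to have measurable rules. We handle them by the standard device of hidden random directions; see, for example, [3].

**Theorem 3.3.** *Let $\ell=aL>1$, and put $\varepsilon=10^{-8}\min\{\ell-1,1\}^{3/2}$.*

(i) *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every randomized method in $\mathbb R^n$ using at most $e^{cn}$ evaluations, there is a normalized instance with a unique solution $x^*$ such that, with probability at least $1-e^{-cn}$, the output $x$ satisfies*
$$\|x-T_ax\|\ge\varepsilon\quad\text{and}\quad\|x-x^*\|\ge1/2.\tag{3.6}$$

(ii) *In a separable infinite-dimensional Hilbert space there are a normalized instance with a unique solution $x^*$ and a closed linear hyperplane $E$ such that $T_\lambda(E)\subset E$ for all $\lambda\ge a$, and every $x\in E$ satisfies (3.6).*

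*Proof.* Given (3.4), take the feasible set $C/3$ and the operator $Ax=F(3x)/(3a)$. By Proposition 3.2, this instance is normalized and has a unique solution. Evaluations with steps $\lambda\ge a$ correspond to $\sigma=\lambda/a\ge1$. Since $\varepsilon_0/9\ge\varepsilon$, blind points satisfy (3.6) after rescaling. We may therefore work with (3.4).

For (ii), take $M=\infty$, orthonormal vectors $u_i$, and $W=\mathbb Rw$. By Bessel's inequality, every $z\in V$ satisfies the hypothesis of Proposition 3.1 for some $k$. By (3.3), every point of $E$ is blind, and Proposition 3.2 gives the assertion.

For (i), fix the decomposition of $\mathbb R^n$ so that $\dim V,\dim W\ge n/3$. We may assume that the method makes exactly $N\ge1$ queries $(x_k,\sigma_k)$, and we denote its output by $x_{N+1}$. Put $M=2N+2$. Choose $u_0,\dots,u_M\in V$ and $w\in W$ independently and uniformly on the unit spheres.

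Consider a simulated run in which the $k$th query is answered by $\Pi(\xi_k+\sigma_k\eta_k)$, with $\eta_k$ computed from $g_{2k}$ in place of $g_M$. If $u_0,\dots,u_{2k}$ violate (3.1), the answer is $0$. In this run, $x_k$ and the associated vector $z_k=\Pi(v_k/\rho)$ are independent of $w$ and of all $u_j$ with $j>2k-2$.

Let $\Omega$ be the event that (3.1) holds and that, for $1\le k\le N+1$,
$$|\langle z_k,u_j\rangle|\le\tfrac1{100}\quad(2k-2<j\le M),\qquad|\langle x_k,w\rangle|\le\tfrac1{100}\|P_Wx_k\|.$$
There are at most $20N^2$ conditions in all. By Lemma 1.5, $\Omega$ fails with probability at most $40N^2e^{-n/60000}$. For $c=10^{-6}$, $N\le e^{cn}$ and $n$ beyond an absolute constant, this is at most $e^{-cn}$.

On $\Omega$, Proposition 3.1 gives $g_M(z_k)=g_{2k}(z_k)$ and $\|z_k-g_M(z_k)\|\ge1/40$. Together with (3.3) and the condition on $w$, this shows that every $x_k$ is blind. By Proposition 3.2(ii), the simulated answers are the true answers for (3.4). By induction on $k$, the true run coincides with the simulated run, so its output is blind.

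By Fubini's theorem, some fixed choice of $u_0,\dots,u_M,w$ gives $\Omega$ conditional probability at least $1-e^{-cn}$. This choice satisfies (3.1) and defines the required instance. □

Theorems 2.2(i) and 3.3(i) prove (1.3).

**Remark 3.4.** In Theorem 3.3, $x^*$ solves the double-hierarchical problem for every $A_2$. Take $A_2=I$ in part (ii). Started in $E$, the scheme (1.1) stays at distance at least $1/2$ from $x^*$, whatever the parameters $\alpha_k,\mu_k,\chi$ and the steps $\lambda_k\ge a$. Further inertial terms, averaging or repeated projected steps do not change this. We do not assert that the operator in (ii) is sequentially weakly continuous; those in (i) are, since the dimension is finite.

## 4. Conclusion

For normalized variational inequalities with a Minty point, accessed only through projected gradient evaluations, $1/L$ is the exact threshold for the smallest permitted step. Up to and including this value, every positive residual is attainable at a dimension-free cost, and strictly below it the cost is polynomial in the inverse accuracy. For $1<aL\le2$, the limiting dimension-free residual has exact order $(aL-1)^{3/2}$. Pseudo-monotonicity removes this obstruction. We have not determined the optimal rate for $aL<1$, or explicit evaluation counts in Theorem 2.2.
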